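# A Cube-Root Law for Greedy Kaczmarz and Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Kaczmarz methods can need far fewer iterations than Randomized Kaczmarz, but each iteration inspects all $m$ residuals. We determine how much of this inspection is necessary. For $T\ge m^{\Omega(1)}$, we give a sampling rule that uses $O(T)$ projections and only $O(T^{1/3})$ full residual computations. On every consistent system and from every starting point, it removes in expectation a constant fraction of the squared error removed by the best possible sequence of $T$ projections. If the greedy convergence factor is $1-1/\kappa$, the rule needs $O(\kappa+m\kappa^{1/3})$ residual entries per digit of accuracy instead of $O(m\kappa)$. This is optimal among sampling rules that see only residuals.

The upper bound also holds for coordinate descent on any coordinate-smooth convex function. With momentum, we obtain error $\widetilde O(R^2/k^3)$ from $km$ partial derivatives, where $k\le m$ and $R$ bounds the $\ell_1$ distance to a minimizer. This improves on the $R^2/k^2$ guarantee of accelerated methods and is optimal up to logarithms among zero-respecting methods.

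***Keywords—*** Kaczmarz method, Adaptive sampling, Gauss–Southwell rule, Multiplicative weights, Oracle complexity

## 1 Introduction

The Kaczmarz method [2] solves a consistent system $Ax=b$, with $A\in\mathbb R^{m\times n}$, by enforcing one equation at a time. If the rows $A_i$ have unit norm, the update for row $i$ is
$$x\leftarrow x-(A_ix-b_i)A_i^T. \tag{1}$$
Randomized Kaczmarz (RK) [3] draws $i$ from a fixed distribution and evaluates one residual entry per iteration. Max-Distance Kaczmarz (MDK) evaluates all $m$ entries and selects the largest in magnitude. Each MDK iteration multiplies the squared error by at most $1-1/\kappa$ [4], where
$$\kappa=\max_{0\ne v\in\operatorname{row}(A)}\frac{\|v\|^2}{\|Av\|_\infty^2}. \tag{2}$$
The corresponding constant for RK lies between $\kappa$ and $m\kappa$. Greedy selection can therefore save a factor of $m$ in iterations, but it pays a factor of $m$ in each iteration.

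Yaniv, Moorman, Swartworth, Tu, Landis and Needell [1] study a cheaper form of adaptivity, which avoids equations known to be solved. They find that such selectable sets usually improve the guarantee by only a constant factor, while greedy selection remains much faster per iteration. They suggest adapting the probabilities themselves, at some additional cost.

In this paper we determine what adapting the probabilities can achieve and what it must cost. It can compete with every sequence of rows, and the number of passes over the residual that it needs is the cube root of the length of that sequence.

### 1.1 Related Work

**Adaptive selection.** Relaxed Greedy Randomized Kaczmarz (RGRK) [5] and the rules of [6] use the whole residual at each iteration, either by recomputing it or by updating it from a stored Gramian. Sampling Kaczmarz–Motzkin (SKM) [7] maximizes over a fresh random sample. For coordinate descent, the analogue of MDK is the Gauss–Southwell rule, whose rate is governed by the $\ell_1$ norm [8]. Several methods refresh their scores only occasionally or maintain approximate scores [9, 10, 11]. To our knowledge, none is known to retain the greedy rate without an assumption on the accuracy of those scores.

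**Acceleration.** For a general coordinate-smooth convex function with a minimizer at $\ell_1$ distance $R$, the best bound we know for reaching error $\varepsilon$ is $O(m\sqrt{R^2/\varepsilon})$ partial derivatives. It follows from accelerated randomized coordinate descent [13] and, up to a logarithm, from accelerated mirror descent [12]. Recent work [25] improves on mirror descent for nonsmooth problems in mismatched norms, using a full subgradient oracle.

**Minimizing a maximum.** The closest work is that of Carmon, Jambulapati, Jin and Sidford [14]; see also [15]. Applied to $\|Ax-b\|_\infty$, their ball acceleration method halves the error with $\widetilde O(m\kappa^{1/3}+\sqrt{m\kappa})$ row evaluations. For linear systems and unrestricted algorithms, the exponent $1/3$ is therefore due to them. Their method is not a rule for choosing rows in (1), and it does not apply to a general function given by its partial derivatives. Methods that sketch or rescale the matrix [16, 17] use information beyond residuals and lie outside our lower bound.

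**Techniques.** Our weight update is a damped form of Lawson's reweighting [18], and sampling from multiplicative weights appears in [19]. Charging large residuals to a second potential is the idea of width reduction [20]. The $\ell_1$ bookkeeping follows the analysis of greedy approximation in [21], and geometric epoch lengths are used as in [22]. The accelerated method uses the Monteiro–Svaiter condition [23] and the momentum damping of [24]. The main lower bound adapts the permuted chain of [14].

### 1.2 Contribution

We call the evaluation of one residual entry, or one partial derivative, a *probe*. A *pass* consists of all $m$ probes at one point.

1. **A rule that competes with every row sequence.** The Occasionally Greedy Kaczmarz method (OGK) uses only the update (1). With $O(T)$ steps and $O(T^{1/3})$ passes, it achieves a constant fraction of the decrease of the best $T$ steps, even steps chosen with knowledge of the solution (Corollary 3.4). No condition number enters this statement.
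2. **The exact cost of row selection.** The optimal worst-case cost of reducing the error by a constant factor with a residual-based sampling rule is $\Theta(\kappa+m\kappa^{1/3})$ probes (Corollary 4.4).
3. **A cubic rate for coordinate descent.** With momentum, $\widetilde O(m(R^2/\varepsilon)^{1/3})$ probes suffice for every coordinate-smooth convex function when $R^2/\varepsilon\le m^3$ (Corollary 3.7). No zero-respecting method improves on this by more than logarithms.

The first two statements have no logarithmic factors provided $m$ is at most a fixed power of $T$ or $\kappa$. Otherwise their upper bounds lose at most a factor $O(\log m)$.

### 1.3 Organization

Section 2 defines the two methods. Section 3 proves their guarantees and compares them with existing theory. Section 4 proves the lower bounds, Section 5 gives an example, and Section 6 concludes.

### 1.4 Notation and Assumptions

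Throughout, $m\ge2$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For positive weights $w$, we write $\|g\|_w^2=\sum_iw_ig_i^2$. The notation $\widetilde O$ hides logarithmic factors.

We consider a convex differentiable function $f:\mathbb R^m\to\mathbb R$ that attains its minimum $f^\star$ and satisfies
$$f(y+te_i)\le f(y)+t\,\partial_if(y)+t^2/2\qquad\text{for all }y,t,i. \tag{3}$$
Other coordinate smoothness constants reduce to this case by rescaling the coordinates. Put $F=f-f^\star$.

A *step* at index $i$ is the update $y\leftarrow y-\partial_if(y)e_i$. By (3), a step lowers $f$ by at least half its squared length. A step is *greedy* if $i$ maximizes $|\partial_if(y)|$.

Linear convergence will follow from the growth condition
$$\min_{y^\star\in\arg\min f}\|y-y^\star\|_1^2\le2\kappa F(y)\qquad\text{for all }y, \tag{4}$$
where $\kappa\ge1$. It holds, for example, if $f$ is $1/\kappa$-strongly convex in the $\ell_1$ norm.

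The Kaczmarz method is a special case. Normalize the rows of $A$, which does not change the projections, and let $x^\star$ be the solution nearest to $x^0$. Set
$$x=x^0+A^Ty,\qquad f(y)=\tfrac12\|x-x^\star\|^2. \tag{5}$$
Then $\partial_if(y)=A_ix-b_i$, condition (3) holds, and a step is exactly (1). For $e\in\operatorname{row}(A)$, linear programming duality gives
$$\min\{\|u\|_1:A^Tu=e\}=\max\{\langle e,v\rangle:v\in\operatorname{row}(A),\ \|Av\|_\infty\le1\}\le\sqrt\kappa\,\|e\|.$$
Hence (4) holds with the constant (2).

## 2 Occasionally greedy methods

Residuals can change completely after one step, so a single pass says little about which rows will be useful later. Both of our methods instead accumulate the results of many passes in a weight vector. After each pass they also take one greedy step. An unusually large residual slows the learning of the weights, but it makes that step unusually productive.

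### 2.1 Sampling without momentum

Fix an integer $N\ge3$, the mean number of random steps between passes. Define
$$\gamma=\frac{\log N}{\sqrt N},\qquad \omega=\max\Big\{1,\frac{\log m}{\log N}\Big\},\qquad K=\lceil\omega\sqrt N\rceil,\qquad L=K(N+1).$$

> **Algorithm 1: One phase of Occasionally Greedy Kaczmarz (OGK)**
>
> **Input:** $y^0$ and $N$. Set $y=y^0$ and $p_i=1/m$.
>
> **For** $s=1,\dots,K$:
> 1. Draw $J\ge0$ with $\Pr(J=j)=\frac1{N+1}\big(\frac N{N+1}\big)^j$. Take $J$ steps at independent indices drawn from $p$.
> 2. Compute $g=\nabla f(y)$ and take a greedy step.
> 3. If $g\neq0$, update all probabilities by
> $$p_i\leftarrow\frac{p_i}{1+\gamma}\Big(1+\gamma\frac{g_i^2}{\|g\|_p^2}\Big).$$
>
> **Output:** $y^{\rm out}=y$.

The update keeps $p$ a positive probability vector. A phase makes $K$ passes and, in expectation, $L$ steps and $K(N+m)$ probes. The full method repeats phases, resetting $p$ each time. For a linear system it stores $x$ in place of $y$ and needs $O(m+n)$ working memory.

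### 2.2 Sampling with momentum

The second method uses random coordinate updates to approximate a weighted proximal step.

**Lemma 2.1.** *Given $c\in\mathbb R^m$, a probability vector $p$ and $W>0$, one can find a point $y'$ and its gradient $g=\nabla f(y')$ such that*
$$\langle g,c-y'\rangle\ge W\|g\|_p^2, \tag{6}$$
*using $O((m+W)\log(m+W))$ probes in expectation.*

*Proof.* Let $w_i=1+2Wp_i$ and $S=\sum_iw_i=m+2W$. Define
$$h(y)=f(y)+\tfrac12\|y-c\|_{1/w}^2.$$
Starting at $c$, repeatedly draw $i$ with probability $w_i/S$ and set $y\leftarrow y-\frac12\partial_ih(y)e_i$. At the start, and after each batch of $\lceil S\rceil$ updates, make a pass and stop if
$$\|\nabla h(y)\|_w\le\|y-c\|_{1/w}. \tag{7}$$
Squaring and expanding shows that (7) is equivalent to $\langle\nabla f(y),c-y\rangle\ge\frac12\|\nabla f(y)\|_w^2$, which implies (6).

It remains to bound the number of batches. For $u\ne0$, the point $y+u$ is a convex combination of the points $y+\|u\|_1\operatorname{sign}(u_i)e_i$. So (3) gives
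$$f(y+u)\le f(y)+\langle\nabla f(y),u\rangle+\tfrac12\|u\|_1^2.$$
Since $\|u\|_1^2\le S\|u\|_{1/w}^2$, the convex function $h$ is $(S+1)$-smooth in the norm $\|\cdot\|_{1/w}$. Therefore
$$\|\nabla h(y)-\nabla h(c)\|_w\le(S+1)\|y-c\|_{1/w}.$$
Let $G=\|\nabla h(c)\|_w$. If $G=0$, we stop at once. Otherwise the last inequality shows that (7) holds whenever $\|\nabla h(y)\|_w\le G/(S+2)$.

The coordinate smoothness constants of $h$ are at most $2$, so an update lowers $h$ by at least $\|\nabla h\|_w^2/(4S)$ in expectation. Also, $h$ is $1$-strongly convex in $\|\cdot\|_{1/w}$. These facts give
$$2(h-\min h)\le\|\nabla h\|_w^2\le4S(h-\min h),$$
and each update multiplies the expected gap by at most $1-1/(2S)$. After $j$ batches of the unstopped process, we thus have $\mathbb E\|\nabla h\|_w^2\le2Se^{-j/2}G^2$.

By Markov's inequality, test $j$ fails with probability at most $2S(S+2)^2e^{-j/2}$. The expected number of batches is $O(\log S)$, and each costs $O(S)$ probes. ∎

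> **Algorithm 2: Accelerated Occasionally Greedy method (AOG)**
>
> **Input:** $y^0$, $R>0$, $W>0$ and $k$. Set $y=y^0$, $B=0$ and $q_{i,\pm}=1/(2m)$.
>
> **Repeat** $k$ times:
> 1. Let $\alpha>0$ solve $\alpha^2R^2=W(B+\alpha)$. Set
> $$p_i=q_{i,+}+q_{i,-},\qquad z_i=y_i^0+R(q_{i,+}-q_{i,-}),\qquad c=\frac{By+\alpha z}{B+\alpha}.$$
> 2. Obtain $y'$ and $g$ from Lemma 2.1. Let $y''$ be the result of a greedy step from $y'$.
> 3. Set $\theta=1/\max\{1,\alpha R\|g\|_\infty\}$.
> 4. Set $y\leftarrow\dfrac{(1-\theta)By+\theta(B+\alpha)y''}{B+\theta\alpha}$, and then $B\leftarrow B+\theta\alpha$.
> 5. Multiply $q_{i,\pm}$ by $\exp(\mp\theta\alpha Rg_i)$ and normalize $q$ to sum to one.
>
> **Output:** $y$.

## 3 Convergence analysis

We first compare the progress of one phase of OGK with that of an arbitrary point $z$.

**Theorem 3.1.** *Let $d=f(y^0)-\mathbb Ef(y^{\rm out})$ be the expected decrease in Algorithm 1. For every $z\in\mathbb R^m$,*
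$$f(y^0)-f(z)\le20\,d+20\,\|z-y^0\|_1\sqrt{d/L}.$$

Let $y^s$, $g^s$ and $p^s$ be the point, gradient and probability vector at the moment of pass $s$. Define
$$Q_s^2=\|g^s\|_\infty^2+N\|g^s\|_{p^s}^2,\qquad Z=\sum_{s=1}^KQ_s^2.$$
The proof uses two lemmas. The first bounds the $Q_s$ by the decrease in $f$. The second shows that no coordinate is often large relative to $Q_s$.

**Lemma 3.2.** $\mathbb EZ\le2d$.

*Proof.* Condition on the history before round $s$. Let $u^0,u^1,\dots$ be the points obtained by taking random steps from $p^s$ indefinitely. This sequence is independent of $J$, and $y^s=u^J$.

The step from $u^j$ is executed exactly when $J>j$, and $\Pr(J>j)=N\Pr(J=j)$. The expected sum of squared lengths of the random steps is therefore
$$\sum_{j\ge0}\Pr(J>j)\,\mathbb E\|\nabla f(u^j)\|_{p^s}^2=N\,\mathbb E\|g^s\|_{p^s}^2.$$
The greedy step has squared length $\|g^s\|_\infty^2$. Thus $\mathbb EZ$ is the expected sum of all squared step lengths, which is at most $2d$ by (3). ∎

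**Lemma 3.3.** *On every run in which all $g^s$ are nonzero, and for every index $i$,*
$$\sum_{s=1}^K\frac{|g_i^s|}{Q_s}\le\frac{7K}{\sqrt N}.$$

*Proof.* Put $u_s=|g_i^s|/Q_s\in[0,1]$ and $\beta=\gamma N\ge\sqrt N$. Round $s$ multiplies $p_i$ by at least $(1+\beta u_s^2)/(1+\gamma)$. Since $p_i$ starts at $1/m$ and never exceeds $1$,
$$\sum_s\log(1+\beta u_s^2)\le\log m+K\gamma\le2K\gamma. \tag{8}$$

First consider the rounds with $\beta u_s^2\le4$. On $[0,4]$ we have $\log(1+t)\ge2t/5$, so (8) gives $\sum u_s^2\le5K/N$ over these rounds. By Cauchy–Schwarz, they contribute at most $\sqrt5K/\sqrt N$ to $\sum_su_s$.

For the other rounds, note that $\log(1+t^2)/t$ decreases for $t\ge2$. Indeed, its derivative has the sign of $2t^2/(1+t^2)-\log(1+t^2)$, which is negative at $t=2$ and decreasing for $t\ge1$. Comparing $t=\sqrt\beta\,u_s$ with $t=\sqrt\beta$ gives
$$\log(1+\beta u_s^2)\ge u_s\log(1+\beta)\ge\tfrac12u_s\log N.$$
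By (8), these rounds contribute at most $4K\gamma/\log N=4K/\sqrt N$. Finally, $4+\sqrt5<7$. ∎

*Proof of Theorem 3.1.* If $d=0$, every step has length zero, including the first greedy step. Then $y^0$ is a minimizer and the claim holds. Assume $d>0$.

Write $\delta=f(y^0)-f(z)$ and $R=\|z-y^0\|_1$. Let $D=f(y^0)-f(y^{\rm out})$, and let $M$ be the number of steps taken. We claim that every run satisfies
$$\delta\le D+7\big(R+\sqrt{2MD}\big)\sqrt{\frac Z{KN}}. \tag{9}$$
This is clear if $\delta\le D$. Otherwise $y^{\rm out}$ is not a minimizer, so all $g^s$ are nonzero.

Let $\rho_i$ be $|z_i-y_i^0|$ plus the total length of all steps taken at index $i$. Then $|y_i^s-z_i|\le\rho_i$ for every $s$. The squared step lengths sum to at most $2D$, so Cauchy–Schwarz gives $\sum_i\rho_i\le R+\sqrt{2MD}$. By monotonicity and convexity,
$$\delta-D=f(y^{\rm out})-f(z)\le f(y^s)-f(z)\le\langle g^s,y^s-z\rangle\le\sum_i\rho_i|g_i^s|.$$
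Divide by $Q_s$, sum over $s$, and apply Lemma 3.3 to obtain
$$(\delta-D)\sum_s\frac1{Q_s}\le\frac{7K}{\sqrt N}\big(R+\sqrt{2MD}\big).$$
Jensen's inequality gives $\sum_s1/Q_s\ge K^{3/2}/\sqrt Z$, which proves (9).

The left side of (9) is deterministic, so one favorable run is enough. By Lemma 3.2, the variable $M/L+D/d+Z/(2d)$ has expectation at most $3$. Choose a run on which it is at most $3$. On that run $D\le3d$ and $Z\le6d$, and the arithmetic–geometric mean inequality gives $MDZ\le2Ld^2$. Since $KN\ge3L/4$, inequality (9) yields
$$\delta\le\Big(3+\frac{28}{\sqrt3}\Big)d+7\sqrt8\,R\sqrt{d/L}.$$
Both constants are less than $20$. ∎

### 3.1 Corollaries

Let $\delta_T$ be the largest decrease in $f$ achieved by any sequence of $T$ steps from $y^0$.

**Corollary 3.4.** *For every $T\ge1$, one phase of OGK satisfies*
$$d\ge\frac{\delta_T}{40+800\,T/L}.$$
*In particular, the choice $N=\max\{3,\lceil T^{2/3}\rceil\}$ gives $d\ge\delta_T/840$, with $O(\omega T)$ expected steps and $O(\omega T^{1/3})$ passes.*

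*Proof.* Let $z$ be the endpoint of a best sequence. Its squared step lengths sum to at most $2\delta_T$, so $\|z-y^0\|_1^2\le2T\delta_T$. Theorem 3.1 gives
$$\delta_T\le20d+20\sqrt{2T\delta_Td/L}\le20d+\tfrac12\delta_T+400\,Td/L.$$
Rearranging proves the first claim. The stated choice of $N$ has $T\le L=O(\omega T)$ and $K=O(\omega T^{1/3})$. ∎

**Corollary 3.5.** *Under (4), and in particular for every consistent linear system, the point $y$ reached after $j$ phases satisfies*
$$\mathbb EF(y)\le\Big(1-\frac1{40+800\,\kappa/L}\Big)^jF(y^0).$$
*For $0<\varepsilon\le1/2$, we therefore reach $\mathbb EF(y)\le\varepsilon F(y^0)$ at the following expected costs.*

1. *With $N=\max\{3,\lceil\kappa^{2/3}\rceil\}$, OGK uses $O(\omega\kappa\log\frac1\varepsilon)$ steps and $O(\omega(\kappa+m\kappa^{1/3})\log\frac1\varepsilon)$ probes.*
2. *With $N=\max\{3,m\}$, which requires no knowledge of $\kappa$, it uses $O((\kappa+m^{3/2})\log\frac1\varepsilon)$ probes.*

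*Proof.* Let $z$ be a minimizer nearest to $y^0$ in the $\ell_1$ norm. Then $\|z-y^0\|_1^2\le2\kappa F(y^0)$, so the preceding proof applies with $T$ and $\delta_T$ replaced by $\kappa$ and $F(y^0)$. Apply this bound conditionally in each phase. The costs follow because a phase uses $L$ steps and $K(N+m)$ probes in expectation. ∎

In part 1, $\omega=O(1)$ when $m\le\kappa^{O(1)}$. For linear systems this holds whenever $m$ is polynomial in the rank. To see this, take a standard Gaussian vector $v$ in $\operatorname{row}(A)$. Then $\mathbb E\|Av\|_\infty^2=O(\log m)$, so $\kappa=\Omega(\operatorname{rank}(A)/\log m)$.

### 3.2 Comparison with selectable set and greedy theory

For positive probabilities $p$, the guarantee for RK is governed by $\sigma_{\min}^2(P^{1/2}A)$, where $P=\operatorname{Diag}(p)$ and $\sigma_{\min}$ is the smallest nonzero singular value. The selectable set guarantee [1, Theorem 3.1] divides this quantity by the probability of the selectable set. Since $\|Av\|_p\le\|Av\|_\infty$,
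$$1/\kappa\ge\sup_p\sigma_{\min}^2(P^{1/2}A).$$
The rate in Corollary 3.5 thus matches the RK guarantee for the best fixed probabilities, up to a constant when $\omega=O(1)$, without computing them.

Yaniv et al. also observe that the standard bound for RGRK understates its performance. Corollary 3.4 compares OGK with the actual progress of a competing rule. The comparison therefore applies to RGRK, MDK and all selectable set rules, however loose their published bounds may be.

### 3.3 Convergence with momentum

Momentum reduces the term of the probe count that is linear in $\kappa$. It also gives a guarantee that does not require (4).

**Theorem 3.6.** *Suppose that $\|y^0-y^\star\|_1\le R$ for some minimizer $y^\star$, and let $\lambda=\log(2m)$. If $k>2W\lambda$, the output of Algorithm 2 satisfies, with probability one,*
$$F(y)\le\frac{4\lambda R^2}{W(k-2W\lambda)^2}.$$
*In particular, for $k\le m$ and $W=k/(4\lambda)$, it uses $O(km\log m)$ probes in expectation and*
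$$F(y)\le\frac{64\,R^2\log^2(2m)}{k^3}.$$

*Proof.* Choose a probability vector $q^\star$ with $y_i^\star=y_i^0+R(q^\star_{i,+}-q^\star_{i,-})$. The potential
$$\Phi=B\,F(y)+\operatorname{KL}(q^\star\|q)$$
is nonnegative and is initially at most $\lambda$. Consider one iteration, and mark its updated quantities with a superscript $+$.

Put $\eta=\theta\alpha$, so that $\eta R\|g\|_\infty\le1$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain
$$\begin{aligned}
\operatorname{KL}(q^\star\|q^+)-\operatorname{KL}(q^\star\|q)
&=\eta\langle g,y^\star-y^0\rangle+\log\sum_{i,\pm}q_{i,\pm}e^{\mp\eta Rg_i}\\
&\le-\eta\langle g,z-y^\star\rangle+\eta^2R^2\|g\|_p^2.
\end{aligned}\tag{10}$$
The definition of $c$ gives the identity
$$\alpha(z-y^\star)=(B+\alpha)(c-y')+B(y'-y)+\alpha(y'-y^\star).$$
Take its inner product with $g=\nabla f(y')$. By (6), convexity, and the relation $W(B+\alpha)=\alpha^2R^2$,
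$$\alpha\langle g,z-y^\star\rangle\ge\alpha^2R^2\|g\|_p^2+(B+\alpha)F(y')-BF(y).$$
Multiply by $\theta$ and substitute in (10). Since $\eta^2\le\theta\alpha^2$, this gives
$$\operatorname{KL}(q^\star\|q^+)-\operatorname{KL}(q^\star\|q)\le\theta BF(y)-\theta(B+\alpha)F(y').$$
On the other hand, convexity and the greedy step give
$$B^+F(y^+)\le(1-\theta)BF(y)+\theta(B+\alpha)\big(F(y')-\tfrac12\|g\|_\infty^2\big).$$
Adding the last two inequalities yields
$$\Phi^+\le\Phi-\tfrac12\theta(B+\alpha)\|g\|_\infty^2. \tag{11}$$

If $\theta<1$, then $\|g\|_\infty=1/(\theta\alpha R)$, and the decrease in (11) is at least
$$\frac{B+\alpha}{2\theta\alpha^2R^2}\ge\frac1{2W}.$$
Hence at most $2W\lambda$ iterations have $\theta<1$.

If $\theta=1$, then $B^+=B+\alpha=\alpha^2R^2/W$, so
$$\sqrt{B^+}-\sqrt B\ge\frac\alpha{2\sqrt{B^+}}=\frac{\sqrt W}{2R}.$$
Since $B$ never decreases, its final value is at least $W(k-2W\lambda)^2/(4R^2)$. The error bound now follows from $BF(y)\le\Phi\le\lambda$, and the probe count follows from Lemma 2.1. ∎

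**Corollary 3.7.** *Let $T=R^2/\varepsilon\ge1$. AOG finds a point with $F(y)\le\varepsilon$ using*
$$O\big(mT^{1/3}\log^{5/3}m+\sqrt{mT}\,\log^{3/2}m\big)$$
*probes in expectation. For $T\le m^3$, the first term dominates.*

*Proof.* Apply Theorem 3.6 with $W=\min\{m,(T/\lambda)^{1/3}\}$ and $k=\lceil2W\lambda+2\sqrt{\lambda T/W}\rceil$. Then $k=O(\lambda^{2/3}T^{1/3}+\sqrt{\lambda T/m})$, and each iteration costs $O(m\log m)$ expected probes. ∎

## 4 Lower bounds on steps and probes

We now show that both terms of $\kappa+m\kappa^{1/3}$ are necessary. The first bound holds for every matrix. It is a worst-row version of the lower estimate in [3, Section 3.1].

**Proposition 4.1.** *For every $A$ there is a starting point $x^0\ne x^\star$ from which every sequence of $t$ Kaczmarz steps satisfies*
$$\|x^t-x^\star\|\ge\big(1-\sqrt{t/\kappa}\big)\|x^0-x^\star\|.$$

*Proof.* Let $v$ be a unit vector attaining (2), and set $x^0=x^\star+v$. A step at row $i$ gives
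$$x^{t+1}-x^0=(I-A_i^TA_i)(x^t-x^0)-(A_iv)A_i^T.$$
The two terms are orthogonal, and $|A_iv|^2\le1/\kappa$. By induction, $\|x^t-x^0\|^2\le t/\kappa$. The triangle inequality completes the proof. ∎

For the second bound we must specify what a method can observe.

**Definition 4.2.** A *zero-respecting method* accesses $f$ only through probes. Each of its query points, and its output, may differ from $y^0$ only in coordinates at which an earlier probe returned a nonzero value. Subject to this, it may use randomness and arbitrary computation. A *residual-based sampling rule* is a zero-respecting method for (5) that changes its iterate only by steps.

RK, SKM, MDK, RGRK, the non-repetitive rule of [1], and OGK are residual-based sampling rules. AOG and the usual accelerated coordinate methods are zero-respecting. Methods that are given the Gramian are not covered.

**Theorem 4.3.** *Let $1\le r\le m/2$ be an integer. There is a consistent system with $m$ unit rows and $\kappa\le3r^3$, whose function (5) has a minimizer of $\ell_1$ norm at most $R=\sqrt3\,r^2$, with the following property. Suppose that a zero-respecting method, started at $y^0=0$, makes at most $mr/512$ expected probes on every ordering of the equations. Then, on some ordering, its output satisfies*
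$$\mathbb EF(y)\ge\frac{F(0)}4=\frac{R^2}{24r^3}.$$

*Proof.* In $\mathbb R^{r+1}$, take the rows
$$a_1=e_1,\qquad a_j=(e_j-e_{j-1})/\sqrt2\quad(2\le j\le r),$$
together with $m-r$ copies of $e_{r+1}$. Let $x^0=0$ and $x^\star=e_1+\dots+e_r$. Only $a_1$ has a nonzero right-hand side, and $F(0)=r/2$.

If $\|Av\|_\infty\le1$, then $|v_j|\le\sqrt2\,j$ for $j\le r$, and $|v_{r+1}|\le1$. Thus $\kappa\le3r^3$, and (4) gives the stated value of $R$.

Order the equations uniformly at random. For $j=1,\dots,r$, let stage $j$ begin when stage $j-1$ ends, and let it end at the next probe of $a_j$. After the method halts, append cyclic probes at $y^0$, so that every stage ends.

By induction, every query in stage $j$ is supported on the positions of $a_1,\dots,a_{j-1}$. Indeed, the corresponding $x$ is supported on its first $j-1$ coordinates, so only $a_1,\dots,a_j$ can return a nonzero value. In particular, if the method halts after completing $j$ stages, its output has $F\ge(r-j)/2$.

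Condition on the method's randomness and on the positions of $a_1,\dots,a_{j-1}$. These determine all earlier stages, and they determine the sequence of probes in stage $j$ until $a_j$ is hit. The position of $a_j$ is still uniform over at least $m/2$ possibilities. Call a stage *short* if it has at most $m/32$ probes. Each stage is then short with probability at most $1/16$.

By Markov's inequality, the probability of at least $r/4$ short stages is at most $1/4$. The probability that the method makes more than $mr/128$ probes is also at most $1/4$. If neither event occurs, the method completes fewer than $r/4$ short stages and at most $r/4$ other stages, so $F\ge r/4$.

Hence $\mathbb EF\ge r/8$ on average over the orderings, and therefore for at least one ordering. ∎

**Corollary 4.4.**

1. *Fix $c>0$ and let $\bar\kappa\ge\max\{3,m^c\}$. Over consistent systems with $m$ unit rows and $\kappa\le\bar\kappa$, the optimal worst-case expected number of probes with which a residual-based sampling rule reduces the expected squared error by a factor of $5$ is*
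$$\Theta(\bar\kappa+m\bar\kappa^{1/3}),$$
*with constants depending only on $c$.*
2. *Let $25\le R^2/\varepsilon\le m^3$. Over convex functions satisfying (3) with a minimizer within $\ell_1$ distance $R$ of $y^0$, the optimal worst-case expected number of probes with which a zero-respecting method reaches $\mathbb EF\le\varepsilon$ is*
$$\widetilde\Theta\big(m(R^2/\varepsilon)^{1/3}\big).$$

*Proof.* The upper bounds are Corollaries 3.5 and 3.7.

For the lower bound in part 1, apply Proposition 4.1 to a matrix with $\kappa=\bar\kappa$, such as the one in Section 5. By Jensen's inequality, a rule with at most $\bar\kappa/4$ expected steps retains at least a quarter of the squared error in expectation. Next let $r=\lfloor(\bar\kappa/3)^{1/3}\rfloor$. If $r\le m/2$, Theorem 4.3 gives the bound $\Omega(m\bar\kappa^{1/3})$. Otherwise $m\bar\kappa^{1/3}=O(\bar\kappa)$, and the first bound suffices.

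For part 2, apply Theorem 4.3 with $r=\lfloor(R^2/(25\varepsilon))^{1/3}\rfloor\le m/2$, and rescale $x^\star$ to obtain the prescribed $R$. ∎

## 5 An example

The following system shows that OGK can save a factor of $m$ over random and greedy selection at the same time. For $0<\varphi<\pi/4$, let
$$A_1=(\cos\varphi,\sin\varphi),\qquad A_2=\dots=A_m=(-\cos\varphi,\sin\varphi).$$
Then $\|Av\|_\infty=|v_1|\cos\varphi+|v_2|\sin\varphi$, so $\kappa=1/\sin^2\varphi$.

Start on the solution line of row $2$. Each switch between the two solution lines multiplies the error norm by $\cos2\varphi=1-2/\kappa$, and all other steps do nothing. For large $\kappa$, halving the error therefore requires $\Omega(\kappa)$ steps at row $1$.

- Uniform RK selects row $1$ with probability $1/m$.
- With uniform probabilities, both selectable set rules of [1] select it with probability at most $1/(m-1)$, because no two rows are orthogonal.
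- SKM with sample size $\beta$ spends $\beta$ probes and sees row $1$ with probability $\beta/m$.
- MDK and RGRK inspect $m$ residual entries per step.

All of these methods need $\Omega(m\kappa)$ probes. By Corollary 3.5, OGK needs $O(\kappa)$ probes once $\kappa\ge m^{3/2}$.

## 6 Conclusion

We have shown that $T^{1/3}$ passes over the residual suffice to compete with the best sequence of $T$ Kaczmarz steps, and that the resulting probe count is optimal among residual-based sampling rules. The rule needs no Gramian, averaging or momentum. For general convex functions, combining accumulated weights and occasional greedy steps with momentum improves the accelerated rate from $R^2/k^2$ to $\widetilde O(R^2/k^3)$ for the cost of $k\le m$ passes. The results are theoretical: we have not optimized the constants or run numerical experiments.

### 6.1 Future directions

Three questions remain open here. The first is how far the orthogonality graph used in [1, 4] can reduce the number of probes, since it reveals the hidden chain of Theorem 4.3. The second is whether the logarithms in Corollary 3.7 can be removed, and whether methods that are not zero-respecting can do better. The third is whether Theorem 3.1 extends to separable nonsmooth terms, which would cover the lasso and dual support vector machines.
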